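# INTERIOR PROXIMAL METHOD WITH A DAMPED BARRIER FOR MONOTONE VARIATIONAL INEQUALITIES ON CONVEX SETS WITH NON-EMPTY INTERIOR

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kaplan and Tichatschke proved convergence of a Bregman-type interior proximal method for paramonotone operators on sets given by linear and strictly convex constraints. We show that both restrictions disappear if the weight of the barrier term is divided by $1+c\|x^{k+1}-x^k\|$ after each step, where $c>0$ is arbitrarily small. The iterates then converge to a solution for every closed convex set in $\mathbb R^n$ and every maximal monotone operator, provided that a solution exists and the domain of the operator meets the interior of the set. The regularization parameter may be constant, and summable errors and $\epsilon$-enlargements are allowed. The result fails for $c=0$. For the undamped method we extend the original theorem to a class of constraints containing all real analytic convex ones. There the additional assumptions on the operator can be replaced by a rule for the regularization parameters.

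**Keywords:** variational inequalities, Bregman function, proximal algorithm, paramonotonicity.

**2020 Mathematics Subject Classification:** 47J20, 47H05, 65K15, 90C25.

## 1. Introduction

The proximal point method of Martinet [16] and Rockafellar [23] applies to the variational inequality

$$\mathbf{VI}(\mathcal Q,K)\qquad \text{find } x\in K,\ q\in\mathcal Q(x):\quad \langle q,y-x\rangle\ge 0\quad\forall\, y\in K,$$

with a closed convex set $K\subset\mathbb R^n$ and a maximal monotone operator $\mathcal Q$, but its subproblems remain constrained. Interior proximal methods use instead a Bregman distance

$$D_h(x,y):=h(x)-h(y)-\langle\nabla h(y),x-y\rangle,$$

where $\nabla h$ blows up at the boundary of $K$, so that the iterates stay in $\operatorname{int}K$. Their convergence theory carries two kinds of restrictions.

The first concerns the set. The usual proofs require that $z^k\to z$ imply $D_h(z,z^k)\to0$. For a Legendre function continuous on a compact set $K$, this forces $K$ to be a polytope (Pauwels [19]). Balls were treated in [8]. Kaplan and Tichatschke [12] considered

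$$K=\{x\in\mathbb R^n:\ g_i(x)\le0,\ i\in I\}\tag{1}$$

with finitely many smooth convex constraints, and the function

$$h(x)=\sum_{i\in I}\varphi(g_i(x))+\theta\sum_{j=1}^n|x_j|^\gamma,\qquad\gamma>1,\quad\theta\in\{0,1\}.\tag{2}$$

Here $\varphi$ is finite at $0$ but has infinite slope there. We call the first sum the barrier term. Their convergence result [12, Theorem 3] requires the maximum of the non-affine $g_i$ to be strictly convex, which excludes a cylinder or a product of two discs.

The second restriction concerns the operator. In [12] it is a subdifferential, or it is paramonotone and locally bounded. Operators of saddle point problems are in general of neither type. Relaxations of these hypotheses appear in [13, 24]. Without paramonotonicity, Langenberg [14] showed that a convergent sequence of iterates has a solution as its limit, and obtained convergence on sets with a special nonlinear structure. The logarithmic-quadratic method [2] needs no paramonotonicity, but it is designed for polyhedra. Among recent results, Orabona [18] proved convergence of an entropic method for smooth convex-concave problems on products of simplices, and Chen, Fan and So [10] treated minimization of subanalytic functions with separable kernels.

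We remove both restrictions by giving the barrier term a weight $\tau_k$ which satisfies

$$0<\tau_{k+1}\le\frac{\tau_k}{1+c\|x^{k+1}-x^k\|}\qquad(c>0\text{ arbitrary}).\tag{3}$$

Suppose that a solution exists, that $\operatorname{dom}\mathcal Q$ meets $\operatorname{int}K$, that the regularization parameters are bounded above, and that the errors are summable. We prove the following.

- Under (3), the iterates converge to a solution with no further condition on $K$ or $\mathcal Q$ (Theorems 1 and 3). This is the main result.
- For the operators admitted in [12], it suffices that $\tau_k\downarrow0$, however slowly (Theorem 2).
- The unchanged method of [12] converges for those operators under a weaker condition on the constraints, which holds for all real analytic convex $g_i$. It converges on these sets for every maximal monotone operator if the regularization parameters obey an explicit rule (Theorem 4).
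- With a quadratic regularizing term, exact steps, a constant regularization parameter and geometric weights, convergence is linear under a local error bound (Theorem 5).

Iteration-dependent Bregman distances were studied in [6, 17], where a solution in the interior of the domain of the kernel is assumed. Varying penalty parameters are also classical in penalty-proximal methods, see [1]. Those methods add the penalty itself to the objective. Here only the Bregman distance of the barrier enters, and its weight need not tend to zero.

Section 2 contains the convergence analysis, and Section 3 applies it to sets of the form (1). The Appendix gives a convex program in $\mathbb R^3$ on which the method diverges, from a suitable starting point, for every fixed zone coercive Bregman function that is continuous and strictly convex on $K$. Thus some change of the method is unavoidable on general sets.

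## 2. Interior proximal method with variable weights

We keep the basic assumptions of [12]:

- **A1** *$K\subset\mathbb R^n$ is closed and convex, and $\mathcal Q$ is maximal monotone;*
- **A2** *$\operatorname{dom}\mathcal Q\cap\operatorname{int}K\ne\emptyset$;*
- **A3** *the solution set $S$ of $VI(\mathcal Q,K)$ is non-empty.*

Let $\mathcal N_K$ be the normal cone operator. By [21], $\mathcal Q+\mathcal N_K$ is maximal monotone, so its set of zeros $S$ is closed and convex. We put

$$M:=K\cap\operatorname{aff}S.$$

The distance is built from a regularizing function $f$ and a barrier $b$, both with effective domain $K$. On $f$ we impose the first three conditions of [12]:

- **B1** *$f$ is continuous and strictly convex on $K$;*
- **B2** *$f$ is continuously differentiable on $\operatorname{int}K$;*
- **B3** *for each $z\in K$ there is a constant $C_z$ with $\|z-y\|\le C_z(1+D_f(z,y))$ for all $y\in\operatorname{int}K$.*

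In place of the convergence sensing and zone coercivity conditions of [12] we use:

- **C1** *$b$ is convex and continuous on $K$;*
- **C2** *$\nabla f$ has a continuous extension to $K$;*
- **C3** *$\partial b(x)=\emptyset$ for $x\in\operatorname{bd}K$, and $f(x)/\|x\|\to\infty$ as $\|x\|\to\infty$ in $K$.*

Under C2, $D_f$ extends continuously to $K\times K$ and vanishes on the diagonal. Section 3 shows that such a pair $(f,b)$ exists for every $K$ under consideration.

Recall that $q\in\mathcal Q_\epsilon(x)$ means $\langle q-p,x-z\rangle\ge-\epsilon$ whenever $p\in\mathcal Q(z)$. Let $\mathcal Q\subset\mathcal Q^k\subset\mathcal Q_{\epsilon_k}$.

**Weighted interior proximal method.** Choose $x^1\in\operatorname{int}K$ and $\xi^1\in\partial b(x^1)$. At step $k$, choose $\chi_k$ and $\tau_k$, and find $x^{k+1}\in\operatorname{int}K$, $\xi^{k+1}\in\partial b(x^{k+1})$ and $q^{k+1}\in\mathcal Q^k(x^{k+1})$ with

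$$e^{k+1}=q^{k+1}+\chi_k\left[\nabla f(x^{k+1})-\nabla f(x^k)+\tau_k(\xi^{k+1}-\xi^k)\right].\tag{4}$$

The parameters and the errors $e^{k+1}$ are subject to

$$0<\chi_k\le\bar\chi,\quad 0<\tau_{k+1}\le\tau_k,\quad\epsilon_k\ge0,\quad\sum_{k=1}^\infty\delta_k<\infty,\quad\text{where }\ \delta_k:=\frac{\epsilon_k+\|e^{k+1}\|}{\chi_k}.\tag{5}$$

For differentiable $b$ and $\tau_k\equiv1$, this is the method of [12] with the Bregman function $f+b$. (The errors are indexed as in the proof of [12, Lemma 3].)

**Remark 1.** Under A1, A2, B1, B2, C1 and C3, every step can be carried out. The subdifferential of $h_k:=f+\tau_kb$ equals $\nabla f+\tau_k\partial b$ on $\operatorname{int}K$ and is empty elsewhere [20, Theorem 23.8]. By A2, the operator $\mathcal Q+\chi_k\partial h_k$ is maximal monotone. Fix $z\in\operatorname{int}K$ and $p\in\mathcal Q(z)$. Any value $w$ of this operator at $x$ satisfies

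$$\langle w,x-z\rangle\ge\langle p,x-z\rangle+\chi_k(h_k(x)-h_k(z)).$$

Since $b$ has an affine minorant, the right-hand side grows superlinearly. The operator is therefore coercive, and hence surjective [4]. ◇

In the rest of this section, A1–A3, B1–B3 and C1 are assumed, and the sequences satisfy (4)–(5). We write $\lambda_k:=1/\chi_k$ and $d_k:=\|x^{k+1}-x^k\|$. For $z\in K$ we put

$$E_k(z):=b(z)-b(x^k)-\langle\xi^k,z-x^k\rangle\ge0,\qquad V_k(z):=D_f(z,x^k)+\tau_kE_k(z).$$

The letter $C$ denotes constants independent of $k$.

The three-point identity [9] reads

$$\langle\xi^k-\xi^{k+1},x^{k+1}-z\rangle=E_k(z)-E_{k+1}(z)-E_k(x^{k+1}),\tag{6}$$

and likewise for $f$. Taking the inner product of (4) with $\lambda_k(x^{k+1}-z)$ therefore gives, for $z\in K$,

$$\begin{aligned}D_f(z,x^{k+1})+\tau_kE_{k+1}(z)&+D_f(x^{k+1},x^k)+\lambda_k\langle q^{k+1},x^{k+1}-z\rangle\\&\le V_k(z)+\lambda_k\|e^{k+1}\|\,\|x^{k+1}-z\|.\end{aligned}\tag{7}$$

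The definitions of $\mathcal Q_\epsilon$ and $\mathcal N_K$ yield

$$\langle q^{k+1},x^{k+1}-z\rangle\ge\langle p,x^{k+1}-z\rangle-\epsilon_k\qquad\text{if }p\in(\mathcal Q+\mathcal N_K)(z).\tag{8}$$

Finally, $D_f(z,y)\ge f(z)+f(y)-2f(\frac{z+y}2)$. By B1 and compactness, bounded sequences $\{z^k\}\subset K$ and $\{y^k\}\subset\operatorname{int}K$ thus satisfy (cf. [24])

$$D_f(z^k,y^k)\to0\quad\Longrightarrow\quad z^k-y^k\to0.\tag{9}$$

The first lemma follows [12, Lemma 3], but retains the term produced by the decrease of the weights.

**Lemma 1.**

(i) *$\{x^k\}$ is bounded, $\sum_kD_f(x^{k+1},x^k)<\infty$, and $d_k\to0$.*

(ii) *$\{V_k(z)\}$ converges for each $z\in M$.*

(iii) *For each $z\in S$, we have $\sum_k(\tau_k-\tau_{k+1})E_{k+1}(z)<\infty$ and $\langle q^{k+1},x^{k+1}-z\rangle\to0$.*

**Proof.** Let $z\in S$. By (8) with $p=0$, all three terms in

$$\beta_k:=(\tau_k-\tau_{k+1})E_{k+1}(z)+D_f(x^{k+1},x^k)+\lambda_k\left(\langle q^{k+1},x^{k+1}-z\rangle+\epsilon_k\right)$$

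are non-negative. From (7) and B3,

$$V_{k+1}(z)+\beta_k\le V_k(z)+C\delta_k(1+V_{k+1}(z)).$$

Thus $1+V_{k+1}(z)\le(1+V_k(z))/(1-C\delta_k)$ for large $k$, and $\{V_k(z)\}$ is bounded. The last term of the displayed inequality is then summable. Hence $\{V_k(z)\}$ converges and $\sum\beta_k<\infty$. Together with B3, (9), $\lambda_k\ge1/\bar\chi$ and $\epsilon_k\to0$, this gives (i) and (iii).

The functions $V_k-f-\tau_kb$ are affine on $K$ and converge pointwise on $S$. They therefore converge on $M$, which proves (ii). ■

Next we consider weighted means of the iterates. Given positive numbers $\omega_k$, put for $k\ge2$

$$W_k:=\sum_{j<k}\omega_j\lambda_j,\qquad\bar x^k:=\frac1{W_k}\sum_{j<k}\omega_j\lambda_jx^{j+1}.$$

Part (i) below adapts the classical ergodic argument, see [5]. The decrease of $\tau_k$ is what permits increasing $\omega_k$. Part (ii) and its later use are modelled on Tauberian arguments for slowly oscillating sequences [11].

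**Lemma 2.** *Suppose that one of the following holds:*

- *$\omega_k\equiv1$;*
- *C2 is valid, $\{\omega_k\}$ is non-decreasing, $\{\omega_k\tau_k\}$ is non-increasing, and $\omega_{k+1}/\omega_k\to1$.*

*Then:*

(i) *Every cluster point of $\{\bar x^k\}$ belongs to $S$.*

(ii) *If $r>0$, $l_i<m_i$, $l_i\to\infty$ and*

$$\operatorname{dist}(x^{l_i},\operatorname{aff}S)\ge r,\qquad\sum_{j=l_i}^{m_i-1}d_j\le\frac r2,$$

*then $W_{m_i}/W_{l_i}\to1$.*

**Proof.** (i) Fix $z$ and $p\in(\mathcal Q+\mathcal N_K)(z)$. By (7), (8) and the boundedness of $\{x^k\}$,

$$\lambda_j\langle p,x^{j+1}-z\rangle\le\left[D_f(z,x^j)-D_f(z,x^{j+1})\right]+\tau_j\left[E_j(z)-E_{j+1}(z)\right]+C\delta_j.$$

Multiply by $\omega_j$ and sum by parts over $j<k$. The first bracket contributes at most $D_f(z,x^1)$ if $\omega_k\equiv1$. In the other case it contributes at most $\omega_k\sup_jD_f(z,x^j)$, and the supremum is finite by C2. The second bracket contributes at most $\omega_1\tau_1E_1(z)$, because $\{\omega_j\tau_j\}$ is non-increasing and $E_j\ge0$. The errors contribute at most $C\omega_k$. Hence

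$$\langle p,\bar x^k-z\rangle\le C\,\omega_k/W_k.$$

Since $\omega_{k-j}/\omega_k\to1$ for each fixed $j$, we have $W_k/\omega_k\ge\bar\chi^{-1}\sum_{j<k}\omega_j/\omega_k\to\infty$. So a cluster point $\bar x$ satisfies $\langle p,z-\bar x\rangle\ge0$ for every $(z,p)$ in the graph of $\mathcal Q+\mathcal N_K$. By maximality, $\bar x\in S$.

(ii) Let $P(x)$ be the difference between $x$ and its orthogonal projection onto $\operatorname{aff}S$. The map $P$ is affine and non-expansive, and $P(\bar x^k)\to0$ by (i). Write $l=l_i$, $m=m_i$ and $u=P(x^l)/\|P(x^l)\|$. Then $\langle u,P(x^{j+1})\rangle\ge r/2$ for $l\le j<m$, whence

$$\frac r2(W_m-W_l)\le\langle u,W_mP(\bar x^m)-W_lP(\bar x^l)\rangle\le W_m\left(\|P(\bar x^m)\|+\|P(\bar x^l)\|\right).$$

Division by $W_m$ gives the claim. ■

Taking $\omega_k\equiv1$ in (i), we obtain the following fact, known for a fixed Bregman function from [14]:

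$$\text{if }\{x^k\}\text{ converges, then its limit belongs to }S.\tag{10}$$

The additional assumptions of [12] on the operator are as follows. They are not used in Theorem 1.

- **A4** *$\mathcal Q=\partial J$ for a proper convex lower semicontinuous function $J$, and $\mathcal Q^k\subset\partial_{\epsilon_k}J$.*
- **A5** (a) *$\mathcal Q$ is paramonotone on $K$: if $x,z\in K$, $q\in\mathcal Q(x)$, $p\in\mathcal Q(z)$ and $\langle q-p,x-z\rangle=0$, then $p\in\mathcal Q(x)$ and $q\in\mathcal Q(z)$;*

  (b) *if $y^k\to y\in K$ and $p^k\in\mathcal Q(y^k)$, then $\{p^k\}$ is bounded.*

As an alternative to them we consider the rule

$$\frac1{\chi_k}\ge c\,\|x^k-x^{k-1}\|\sum_{j<k}\frac1{\chi_j}\qquad(k\ge2,\ c>0\text{ arbitrary}).\tag{11}$$

Its right-hand side is known before step $k$.

**Lemma 3.** *If A4, A5 or (11) holds, then every cluster point of $\{x^k\}$ belongs to $M$.*

**Proof.** For A4 and A5 we follow [12, Lemma 4]. Let $x^{k+1}\to x$ along a subsequence, and fix $z\in S$.

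Under A4, we have $J(x^{k+1})\le J(z)+\langle q^{k+1},x^{k+1}-z\rangle+\epsilon_k$. Lemma 1(iii) gives $J(x)\le J(z)$. So $x$ minimizes $J$ on $K$, and $x\in S$ by A2.

Under A5, the Brønsted–Rockafellar property [7] provides $p^k\in\mathcal Q(y^k)$ with $\|y^k-x^{k+1}\|\le\sqrt{\epsilon_k}$ and $\|p^k-q^{k+1}\|\le\sqrt{\epsilon_k}$. By A5(b) and the closedness of the graph, $q^{k+1}\to q\in\mathcal Q(x)$ along a further subsequence. Lemma 1(iii) gives $\langle q,x-z\rangle=0$. Choose $p\in\mathcal Q(z)$ with $-p\in\mathcal N_K(z)$. Then $0\le\langle p,x-z\rangle\le\langle q,x-z\rangle=0$. By A5(a), $p\in\mathcal Q(x)$. Moreover, $\langle p,y-x\rangle=\langle p,y-z\rangle\ge0$ for $y\in K$, so $x\in S$.

Now let (11) hold. If $\sum d_k<\infty$, apply (10). Otherwise, suppose that $\operatorname{dist}(x^{l_i},\operatorname{aff}S)\ge r>0$ with $l_i\to\infty$. Since $d_k\to0$, for large $i$ there is $m_i>l_i$ with $r/4\le\sum_{j=l_i}^{m_i-1}d_j\le r/2$. With $\omega_k\equiv1$, the rule (11) gives

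$$W_{m_i}-W_{l_i}\ge c\,W_{l_i}\sum_{j=l_i}^{m_i-1}d_{j-1}\ge c\,W_{l_i}\left(\frac r4-d_{m_i-1}\right).$$

This contradicts Lemma 2(ii). ■

The next lemma takes over the role of the convergence sensing condition.

**Lemma 4.** *Let C2 hold, let $\tau_k\to0$, and let $z^*$ belong to the relative interior of $S$. Suppose that $x^k\to x\in M$ and $\tau_kE_k(z^*)\to0$ along a common subsequence. Then the whole sequence $\{x^k\}$ converges to $x$, and $x\in S$.*

**Proof.** Since $x\in\operatorname{aff}S$, there are $z\in S$ and $\beta\in(0,1)$ with $z^*=\beta x+(1-\beta)z$. As $E_k-b$ is affine and $E_k(z)\ge0$,

$$\beta E_k(x)\le E_k(z^*)+\beta b(x)+(1-\beta)b(z)-b(z^*).$$

Hence $\tau_kE_k(x)\to0$ along the subsequence. By C2, also $D_f(x,x^k)\to0$ along it. Lemma 1(ii) now shows that $V_k(x)\to0$ along the whole sequence. It remains to apply (9) and (10). ■

We can now prove the main result.

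**Theorem 1.** *Let A1–A3, B1–B3 and C1–C3 hold, and let the weights satisfy (3) for some $c>0$. Then the sequence $\{x^k\}\subset\operatorname{int}K$ generated by (4)–(5) converges to a solution of $VI(\mathcal Q,K)$.*

**Proof.** If $\sum d_k<\infty$, the claim follows from (10). Assume that $\sum d_k=\infty$, and define

$$\omega_1:=1,\qquad\omega_{k+1}:=(1+cd_k)\,\omega_k.$$

By (3) and Lemma 1(i), this sequence is admissible in Lemma 2. Also, $\tau_k\le\tau_1/\omega_k\to0$. Fix $z^*$ in the relative interior of $S$.

• *We first show that $\tau_kE_k(z^*)\to0$.* By (3), $\tau_k-\tau_{k+1}\ge cd_k\tau_{k+1}$. Thus Lemma 1(iii) gives

$$\sum_kd_k\,\tau_{k+1}E_{k+1}(z^*)<\infty.\tag{12}$$

We have $\tau_kE_k(z^*)=V_k(z^*)-D_f(z^*,x^k)$. If this does not tend to zero, some cluster point $x$ satisfies $D_f(z^*,x)<\lim_kV_k(z^*)$. By continuity, there are $\eta>0$ and a ball $U$ with centre $x$ and radius $r_0>0$ such that $\tau_kE_k(z^*)\ge\eta$ for all large $k$ with $x^k\in U$. Then (12) implies

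$$\sum_{k:\ x^{k+1}\in U}d_k<\infty.$$

If the sequence eventually stays in $U$, this contradicts $\sum d_k=\infty$. Otherwise the sequence passes infinitely often from outside $U$ to within distance $r_0/2$ of $x$. Each passage, counted from its last point outside $U$, contributes at least $r_0/2$ to the sum. This is again a contradiction.

• *Next we show that some cluster point belongs to $M$.* Otherwise there is $r>0$ with $\operatorname{dist}(x^k,\operatorname{aff}S)\ge r$ for all large $k$. Since $d_k\to0$ and $\sum d_k=\infty$, we can choose large indices $l_0<l_1<\dots$ with

$$\frac r4\le\sum_{j=l_i}^{l_{i+1}-1}d_j\le\frac r2.$$

Lemma 2(ii) gives $W_{l_{i+1}}/W_{l_i}\to1$, and so $\ln W_{l_i}=o(i)$. On the other hand, $\omega_{l_{i+1}}\ge(1+cr/4)\,\omega_{l_i}$. Therefore

$$W_{l_{i+1}}\ge\frac{\omega_{l_i}}{\bar\chi}\ge\frac1{\bar\chi}\left(1+\frac{cr}4\right)^i,$$

which is a contradiction.

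Lemma 4 now completes the proof. ■

For the operators considered in [12], the speed at which the weights decay is irrelevant.

**Theorem 2.** *Let A1–A3, B1–B3 and C1–C3 hold, together with one of A4, A5 or (11). If $\tau_k\to0$, then the sequence $\{x^k\}$ generated by (4)–(5) converges to a solution of $VI(\mathcal Q,K)$.*

**Proof.** Let $z^*$ be in the relative interior of $S$. By Lemma 1(iii),

$$\sum_k\left(\frac{\tau_k}{\tau_{k+1}}-1\right)\tau_{k+1}E_{k+1}(z^*)<\infty,\qquad\text{whereas}\qquad\sum_k\left(\frac{\tau_k}{\tau_{k+1}}-1\right)\ge\sum_k\ln\frac{\tau_k}{\tau_{k+1}}=\infty.$$

Hence $\tau_kE_k(z^*)\to0$ along a subsequence. By Lemmata 1 and 3, a further subsequence of $\{x^k\}$ converges to a point of $M$. Apply Lemma 4. ■

**Remark 2.** With equality in (3), one has $\tau_k\ge\tau_1\exp(-c\sum_{j<k}d_j)$. The weights then tend to zero only if the path of the iterates has infinite length.

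Decreasing weights also preserve the usual ergodic estimate. For the exact method and $\omega_k\equiv1$, summation of (7) gives

$$\langle p,\bar x^k-z\rangle\le\frac{V_1(z)}{\lambda_1+\dots+\lambda_{k-1}}\qquad\forall\,z\in K,\ p\in\mathcal Q(z).\qquad\diamond$$

## 3. Bregman functions for general convex constraints

Let $K$ be given by (1), where $I$ is finite and the functions $g_i:\mathbb R^n\to\mathbb R$ are convex and satisfy Slater's condition

$$\exists\,\tilde x:\quad g_i(\tilde x)<0\quad\forall\,i\in I.\tag{13}$$

Differentiability is not assumed. Every closed convex set with an interior point $\tilde x$ has such a description: take the single function $g(x)=\inf\{t>0:x-\tilde x\in t(K-\tilde x)\}-1$.

Following [12], let $\varphi$ be strictly convex, increasing and continuous on $(-\infty,0]$, and continuously differentiable on $(-\infty,0)$, with

$$\lim_{t\uparrow0}\varphi'(t)=+\infty.\tag{14}$$

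An example is $\varphi(t)=-\sqrt{-t}$. We split the function (2) into

$$f(x):=\sum_{j=1}^n|x_j|^\gamma,\qquad b(x):=\sum_{i\in I}\varphi(g_i(x)),\qquad x\in K.\tag{15}$$

**Theorem 3.** *Let $K$ be given by (1), (13) with arbitrary convex functions $g_i$, and let A1–A3 hold. Then the method (4)–(5) with the functions (15) is well defined. If the weights satisfy (3), its iterates converge to a solution of $VI(\mathcal Q,K)$. The same is true if $\tau_k\to0$ and one of A4, A5 or (11) holds.*

**Proof.** Conditions B1, B2, C1, C2 and the growth condition in C3 are clear. Condition B3 follows from

$$D_f(z,y)\ge(\gamma-1)\sum_j|y_j|^\gamma-\gamma\sum_j|z_j|\,|y_j|^{\gamma-1}.$$

Let $x\in\operatorname{bd}K$, so that $g_i(x)=0$ for some $i$. Put $x_t:=x+t(\tilde x-x)$ for $0<t\le1$. Then $g_i(x_t)\le tg_i(\tilde x)$, and (14) gives

$$\frac{\varphi(g_i(x_t))-\varphi(0)}t\to-\infty\qquad(t\downarrow0).$$

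The difference quotients of the other terms of $b$ are bounded above by convexity. Hence $\partial b(x)=\emptyset$, and C3 holds. Now apply Remark 1 and Theorems 1 and 2. ■

### 3.1. The method with a fixed Bregman function

We return to the unchanged method of [12],

$$e^{k+1}\in\mathcal Q^k(x^{k+1})+\chi_k\left(\nabla h(x^{k+1})-\nabla h(x^k)\right),\tag{16}$$

with $h$ given by (2) and with continuously differentiable convex $g_i$. Strict convexity of the constraints can be replaced by the following condition, which is related to Rockafellar's faithful convexity [22].

- **F** *If $g_i$ vanishes on a segment $[a,a']\subset K$, then $\langle\nabla g_i(x),a'-a\rangle=0$ for all $x\in K$.*

**Remark 3.** Condition F is checked for each constraint separately. It holds for affine $g_i$. It also holds if $g_i$ vanishes on no non-degenerate segment in $K$. This is the case for every non-affine constraint when the maximum of these constraints is strictly convex, as in [12].

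Moreover, F holds for every real analytic convex $g_i$. If such a function vanishes on a segment, it vanishes on the whole line through it. By [20, Theorem 8.6], it is then constant on all parallel lines.

Thus all convex quadratic, convex polynomial and log-sum-exp constraints are covered. This includes cylinders, products of balls, and Example 3 of [12], for which the convergence sensing condition of that paper fails. ◇

**Theorem 4.** *Let $K$ be given by (1), (13) with continuously differentiable convex $g_i$ satisfying F. In (2), let either $\theta=1$, or $\theta=0$ with $K$ bounded and $h$ strictly convex on $K$. Suppose that A1–A3 and one of A4, A5 or (11) hold, and that $\chi_k$, $\epsilon_k$ and $e^k$ satisfy (5). Then the iterates of (16) belong to $\operatorname{int}K$ and converge to a solution of $VI(\mathcal Q,K)$.*

Under the hypotheses of [12], $h$ is strictly convex also for $\theta=0$ [12, Theorem 2]. So Theorem 4 contains [12, Theorem 3].

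**Proof.** As in the proof of Theorem 3, $\partial h$ is empty on $\operatorname{bd}K$, and the iterates exist by the argument of Remark 1. The function $h$ satisfies B1–B3. We apply Lemmata 1 and 3 and statement (10), none of which requires C2, with $f:=h$, with $b:=0$ on $K$, and with $\tau_k\equiv1$. They show that $\{x^k\}$ is bounded and that $\{D_h(a,x^k)\}$ converges for every cluster point $a$. By (10), it suffices to exclude two distinct cluster points $a$ and $a'$.

Put $u:=a'-a$, and let $I_0$ be the set of indices $i$ with $g_i(a)=0$ or $g_i(a')=0$. Suppose that $g_i(a)=0$. All terms of $h$ are convex, so

$$D_h(a',x^k)\ge\varphi(g_i(a'))-\varphi(g_i(x^k))-\varphi'(g_i(x^k))\,\langle\nabla g_i(x^k),a'-x^k\rangle.$$

Let $x^k\to a$ along a subsequence. The left-hand side is bounded and $\varphi'(g_i(x^k))\to+\infty$. Hence $\langle\nabla g_i(a),u\rangle\ge0$. By convexity, $g_i\ge0$ on $[a,a']$, so $g_i$ vanishes there. The case $g_i(a')=0$ is symmetric. By F,

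$$\langle\nabla g_i(x),u\rangle=0\qquad\forall\,x\in K,\ i\in I_0.$$

Let $\hat h$ be obtained from (2) by deleting the terms with $i\in I_0$. It is convex, and continuously differentiable near $[a,a']$. The numbers

$$\langle\nabla\hat h(x^k),u\rangle=\langle\nabla h(x^k),u\rangle=D_h(a,x^k)-D_h(a',x^k)+h(a')-h(a)$$

converge. Therefore $\langle\nabla\hat h(a),u\rangle=\langle\nabla\hat h(a'),u\rangle$, and $\hat h$ is affine on $[a,a']$. The deleted terms are constant on this segment. Thus $h$ is affine on it, contrary to strict convexity. ■

We do not know whether Theorem 4 remains true when none of A4, A5 and (11) is assumed.

### 3.2. On the rate of convergence

Geometric weights give estimates for the iterates themselves. For $\lambda>0$, let

$$T:=\left(\mathrm{Id}+\lambda(\mathcal Q+\mathcal N_K)\right)^{-1},\qquad\operatorname{res}(x):=\|x-Tx\|.$$

This residual vanishes exactly on $S$.

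**Theorem 5.** *Let A1–A3, C1 and C3 hold with $f=\frac12\|\cdot\|^2$ on $K$. Consider (4) with $\mathcal Q^k=\mathcal Q$, $e^k=0$, $\chi_k\equiv1/\lambda$ and $\tau_{k+1}=\rho^2\tau_k$, where $\rho\in(0,1)$. Then $x^k\to x^*\in S$ and*

$$\sum_k\operatorname{res}(x^k)^2<\infty.$$

*If, in addition, $\operatorname{dist}(x,S)\le\kappa\operatorname{res}(x)$ for some $\kappa$ and all $x\in K$ near $x^*$, then the convergence is R-linear.*

**Proof.** By Lemma 1, $\sum d_k^2<\infty$. In particular, (3) holds with some $c>0$, and Theorem 1 gives convergence. Put

$$\Delta_k:=\sum_{j\le k}\rho^{k-j}d_j,\qquad a_k:=\Delta_k^2+\tau_k.$$

Young's convolution inequality gives $\sum a_k<\infty$. Also, $\rho^{k-j}\|x^{j+1}-x^{k+1}\|\le\Delta_k$ for $j\le k$.

For $p\in(\mathcal Q+\mathcal N_K)(z)$, the relations (4), (6) and (8) yield

$$\lambda\langle p,x^{j+1}-z\rangle\le d_j\|x^{j+1}-z\|+\tau_j\left[E_j(z)-E_{j+1}(z)\right].$$

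Multiplying by $\rho^{2(k-j)}=\tau_k/\tau_j$ and summing over $j\le k$, we obtain

$$\tau_kE_{k+1}(z)+\lambda\sum_{j\le k}\rho^{2(k-j)}\langle p,x^{j+1}-z\rangle\le\Delta_k\left(\Delta_k+\|x^{k+1}-z\|\right)+\tau_kE_1(z).\tag{17}$$

The points $z$ chosen below stay in a compact subset of $K$, so $E_1(z)\le C$.

First take $z=Tx^{k+1}$ and $\lambda p=x^{k+1}-z$, and write $r_k:=\operatorname{res}(x^{k+1})$. The left-hand side of (17) is at least $r_k^2-r_k\Delta_k/(1-\rho)$. Hence $r_k^2\le Ca_k$, which proves the summability of the squared residuals.

Now assume the error bound. Let $k$ be large, let $z$ be the projection of $x^{k+1}$ onto $S$, and take $p=0$. Then $\|x^{k+1}-z\|^2\le Ca_k$, and (17) gives $V_{k+1}(z)\le Ca_k$. Summing (7) over the indices greater than $k$, we get

$$\frac12\sum_{j>k}d_j^2\le V_{k+1}(z)\le Ca_k.$$

For $j\ge k$ we have $\Delta_j=\rho^{j-k}\Delta_k+\sum_{i=k+1}^j\rho^{j-i}d_i$. A second use of Young's inequality shows that

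$$A_k:=\sum_{j\ge k}a_j\le Ca_k=C(A_k-A_{k+1}).$$

So $A_k$ decreases geometrically. Since $d_k\le\Delta_k\le\sqrt{A_k}$, the convergence is R-linear. ■

## 4. Appendix

Divergence of mirror descent for specially constructed Legendre functions on polytopes was shown in [3, 15]. In the example below the problem is fixed and the Bregman function is arbitrary. It shows that Theorems 1 and 3 fail for $c=0$, that Theorem 2 fails for constant weights, and that F cannot be omitted in Theorem 4.

**Example 1.** Write points of $\mathbb R^3$ as $x=(t,u,v)$. Let $a_j:=4^{-j}$, and let $K_0$ be the closed convex hull of the points

$$P_j:=\left((-1)^j,a_j,a_j^3\right),\qquad j\ge0.$$

Let $B$ be the closed unit ball with centre $e_3=(0,0,1)$, and put $K:=K_0+B$. This compact set is described by the single convex $C^1$ constraint $\operatorname{dist}(x-e_3,K_0)^2-1\le0$, which satisfies (13). We have $K_0\subset K$. Also, $v\ge0$ and $u\le2$ on $K$, and $v>0$ on $\operatorname{int}K$.

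With $\psi(s):=e^{-1/s}$, define

$$J(t,u,v):=\int_0^{1/2}\max\{v-ru,0\}\,\psi''(r)\,dr.$$

Since $\psi''>0$ on $(0,\frac12)$, the function $J$ is finite and sublinear. Hence $\mathcal Q=\partial J$ satisfies A1–A5.

**Claim.** *Let $h$ satisfy B1, B2 and $\nabla h(\operatorname{int}K)=\mathbb R^3$, and let $\lambda>0$. Then the exact method (16) with $\chi_k\equiv1/\lambda$ diverges for some $x^1\in\operatorname{int}K$.*

**Proof.** Strict convexity and the surjectivity of $\nabla h$ imply that $\partial h$ is empty on $\operatorname{bd}K$. So the iterates exist as in Remark 1.

The function $J$ is continuously differentiable where $v>0$, with $\partial_tJ=0$, $\partial_uJ\le0$ and $\partial_vJ>0$. If $u>0$ and $s:=v/u\in(0,\frac12)$, then

$$J(x)=u\psi(s)=us^2\psi'(s),\qquad\nabla J(x)=\psi'(s)\,(0,s^2-s,1).\tag{18}$$

Adding a constant, we may assume that $0\le h\le m$ on $K$, with $m>0$. The support function $\Sigma$ of $K$ and the conjugate $h^*$ then satisfy $\Sigma-m\le h^*\le\Sigma$. Put $L:=10m+1$ and $C_0:=4(L+m+1)$. Choose $R_1\ge1$ so large that

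$$C_0R_1^{-2/3}<\tfrac12,\qquad2\lambda\,\psi\!\left(C_0R_1^{-2/3}\right)+6C_0^2R_1^{-1/3}\le1.\tag{19}$$

The continuous function $p\mapsto h^*(0,p,-R_1)$ is non-positive at $0$ and tends to $+\infty$ as $p\to+\infty$. Choose $p_1>0$ at which it equals $L$, and choose $x^1$ with $\nabla h(x^1)=(0,p_1,-R_1)$.

Write $x^k=(t_k,u_k,v_k)$, $y^k:=\nabla h(x^k)$ and $H_k:=h^*(y^k)$. The recursion is $y^{k+1}=y^k-\lambda\nabla J(x^{k+1})$. Thus $y^k=(0,p_k,-R_k)$ with non-decreasing $p_k$ and $R_k$. Since $x^k\in\partial h^*(y^k)$ and $J$ is sublinear,

$$\lambda J(x^{k+1})\le H_k-H_{k+1}\le\lambda\langle\nabla J(x^{k+1}),x^k\rangle\le\lambda J(x^k).\tag{20}$$

• *We have $H_k\ge10m$ for all $k$.* By (20), $H_k\le L$. Hence $p_ka_j-R_ka_j^3\le\Sigma(y^k)\le L+m$ for all $j$. Choosing $j$ with $a_j\le R_k^{-1/3}<4a_j$, we obtain

$$p_k\le C_0R_k^{1/3}.\tag{21}$$

If $H_k>0$, then $p_ku_k-R_kv_k=H_k+h(x^k)>0$. So $u_k>0$ and

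$$s_k:=v_k/u_k<p_k/R_k\le C_0R_k^{-2/3}<\tfrac12.$$

By (18), $J(x^1)\le2\psi(C_0R_1^{-2/3})$. For $k\ge2$ with $H_k>0$ we have $\lambda\psi'(s_k)=R_k-R_{k-1}$, and therefore

$$\lambda J(x^k)\le2C_0^2R_k^{-4/3}(R_k-R_{k-1})\le2C_0^2\int_{R_{k-1}}^{R_k}R^{-4/3}\,dR.$$

By (19) and (20), $L-H_{k+1}\le1$ as long as $H_1,\dots,H_k$ are positive. The assertion follows by induction.

• *We have $R_k\to\infty$.* Otherwise, by (21), $\{y^k\}$ converges to some $\nabla h(x)$ with $x\in\operatorname{int}K$. Strict convexity gives $x^k\to x$. But then $y^k-y^{k+1}\to\lambda\nabla J(x)\ne0$, which is impossible. It follows that $p_k/R_k\to0$ and $s_k\to0$, and (18) gives $y^{k+1}-y^k\to0$.

• *The sequence $\{t_k\}$ oscillates.* Let

$$n_j:=\left(0,\frac3{2a_j},-\frac1{2a_j^3}\right).$$

Then $\langle n_j,P_i\rangle=\frac32(a_i/a_j)-\frac12(a_i/a_j)^3$. This equals $1$ for $i=j$ and is at most $\frac38$ for $i\ne j$. Consequently, the inequalities

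$$\langle n_j,x\rangle\le1,\qquad(-1)^jt\ge1-\tfrac{16}5\left(1-\langle n_j,x\rangle\right)\tag{22}$$

hold at every $P_i$, and hence on $K_0$. Moreover,

$$0\le\max_{w\in B}\langle n_j,w\rangle=\|n_j\|-\frac1{2a_j^3}\le\frac94a_j.$$

Thus $1\le\Sigma(n_j)\to1$.

Since $0<p_k/R_k\to0$, the polygonal line through the points $y^k$ meets the ray spanned by $n_j$ for every large $j$. Its steps tend to zero. So there are $k_j\to\infty$ and $\Lambda_j>0$ with $y^{k_j}-\Lambda_jn_j\to0$. From $\Sigma(y^k)\ge H_k\ge10m$ we get $\liminf\Lambda_j\ge10m$. From $\langle y^k,x^k\rangle\ge H_k\ge\Sigma(y^k)-m$ we then get

$$\liminf_{j\to\infty}\,\langle n_j,x^{k_j}\rangle\ge\tfrac9{10}.$$

Write $x^{k_j}=z^j+w^j$ with $z^j\in K_0$ and $w^j\in B$. For large $j$, the preceding bounds give $\langle n_j,z^j\rangle\ge\frac78$ and $\langle n_j,w^j\rangle\ge-1$. By the second inequality, the last coordinate of $w^j$ is at most $3a_j^2+2a_j^3$, which forces $w^j\to0$. The first inequality and (22) now give

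$$\liminf_{j\to\infty}\,(-1)^jt_{k_j}\ge\tfrac35.$$

Hence $\{x^k\}$ does not converge. ■
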